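# Distributed Compressive Sensing: The Optimal Trade-off between Signal Distance and Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, each of $L$ sensors takes $M$ linear measurements of its own signal in $\mathbb R^N$, and the signals share a support of size $K$. When $M<K$, no sensor can recover its signal alone. Joint recovery may still succeed if the signals are close to each other.

We determine how close they must be. Suppose every signal lies within Euclidean distance $\epsilon$ of the ensemble mean, and the total $ML$ is roughly between $K$ and $N$. We prove that the smallest worst-case $\ell_q$ error in recovering the mean, over all sensing matrices and all decoders, is
$$\epsilon\left[(K/M)^{1/q}+\frac{K}{M\sqrt L}\right],\qquad 2\le q\le\infty,$$
up to logarithmic factors. Detecting a support of unit amplitude with fewer than $t$ mistakes takes $\min\{N/M,\ K/M+\epsilon^2K^2/(tM^2)\}$ sensors, again up to logarithmic factors. The entrywise law and the quadratic regime of exact detection are sharp up to constants when $M$ and $K/M$ are powers of $N$. The upper bounds are attained in polynomial time by a variant of simultaneous orthogonal matching pursuit (SOMP).

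## 1. Introduction

### 1.1 Background & Related Works

Distributed compressive sensing [1, 2] studies an ensemble $x^1,\dots,x^L\in\mathbb R^N$ whose joint support $\Omega=\bigcup_i\operatorname{supp}(x^i)$ has at most $K$ elements. Sensor $i$ reports
$$y^i=\Phi^ix^i,\qquad \Phi^i\in\mathbb R^{M\times N}.\tag{1}$$

Hsieh, Liang, Lu and Pei [3] proposed to analyze (1) through the distances between the signals and their mean $x^*=\frac1L\sum_ix^i$. Their aim was a uniform guarantee, valid for all close ensembles at once, that improves with $L$. They introduced a version of SOMP that pools the sensors, and their simulations show support detection with $M<K\le ML$. However, their sufficient conditions require the restricted isometry constants $\delta_{K+1}(\Phi^i)$ to be below one, which forces $M>K$.

Later results for $M<K$ treat ensembles that are independent of the matrices. Ramesh, Murthy and Tyagi [4] showed that $\Theta((K/M)^2\log N)$ Gaussian sensors are necessary and sufficient when the entries have comparable magnitudes and $\log N\lesssim M<K/2$. Wang and Honorio [5] studied independent random deviations from a common vector. The uniform results of Chun and Adcock [6] assume that every signal is a known linear image of one source.

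Lower bounds quadratic in $K$ are known for uniform recovery in other models, such as one-bit measurements [7] and adversarial additive noise [8]. Those models have a single signal and no distance parameter. For (1), one can treat the deviations $x^i-x^*$ as noise and apply a restricted isometry argument. This gives an error of order $\sqrt{K/M}$ times the distance, whatever the value of $L$.

### 1.2 Motivation

To our knowledge, the question behind [3] has remained open: in the worst case, how much distance between signals can additional sensors compensate for? Random deviations average out. Worst-case deviations can depend on the matrices, and each sensor brings a new one, so it is not clear that more sensors help at all.

### 1.3 Contributions

We show that worst-case deviations do average out entrywise, at the rate $1/\sqrt L$, and that no design does better. We obtain the optimal error in every $\ell_q$ norm with $q\ge2$, and the optimal number of sensors for exact and approximate support detection.

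The main step is a converse for arbitrary real matrices, with no assumption on their conditioning or sparsity. It turns a dense kernel vector into a $K$-sparse vector that is close to the kernel of *every* sensor, with all the corrections confined to the same $K$ coordinates.

The converse uses Maurey's sampling method [9], a tail version of the uniform sampling theorem of Cohen et al. [10], and maximal-volume column selection [11]. Our decoder borrows from Nelson, Nguyễn and Woodruff [12] the idea of refining a sparse estimate with an incoherent matrix. It also uses polynomial codes [13, 14], medians over hash functions [15], and Lepski's method [16].

## 2. Preliminaries

We assume throughout that $4M\le K\le N/26$, and we put
$$\gamma=1+\frac{\log K}{\sqrt M}.$$
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants unless they carry a subscript. The $j$th entry of a vector $v$ is $v[j]$, and $v_U$ is $v$ with the entries outside $U$ set to zero. For a matrix, $\Phi_j$ is a column, $\Phi_U$ is a column submatrix, and $\|\Phi\|$ is the operator norm.

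The *spread* of an ensemble is $\max_i\|x^i-x^*\|_2$. A *design* is a choice of $\Phi^1,\dots,\Phi^L$. We study two quantities.

* $E_q$ is the infimum, over designs and decoders, of the supremum of $\|\hat x-x^*\|_q$ over jointly $K$-sparse ensembles of spread at most $1$. By scaling, the optimal error at spread $\epsilon$ is $\epsilon E_q$. For $q\ge2$, the same $\hat x$ estimates every $x^i$ with additional error at most $\epsilon$.
* $L_t(\epsilon)$ is the least $L$ for which some design and decoder always output a set that differs from $\Omega$ in fewer than $t$ indices. Here the ensembles are jointly $K$-sparse, have spread at most $\epsilon$, and satisfy $|x^*[j]|\ge1$ on $\Omega$.

Given a design, we call $w$ **$\eta$-hidden** if there are vectors $d^1,\dots,d^L$ with
$$\Phi^id^i=\Phi^iw,\qquad\|d^i\|_2\le\eta\qquad(1\le i\le L),$$
such that $w,d^1,\dots,d^L$ are all supported in one set of size at most $K$. The ensemble $x^i=w-d^i$ then has spread at most $2\eta$, and all its measurements vanish.

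We use three published results.

**Lemma 1** ([17]; [18, Theorem 6.25]). *Let $A$ have unit columns and $\delta_{26K}(A)\le1/7$. If $x$ is $K$-sparse, then $24K$ iterations of orthogonal matching pursuit on $Ax+e$ return $\tilde x$ with $\|\tilde x-x\|_2\lesssim\|e\|_2$.*

**Lemma 2** ([19, Theorem 1.1(c)]). *Let $g$ have independent centered entries with variances at most $s^2$ and magnitudes at most $\sigma$. Let $F$ have columns of norm at most $\beta$. With probability at least $1-e^{-u}$,*
$$\|Fg\|_2\le2s\|F\|_{\rm F}+s\|F\|\sqrt{2u}+4\beta\sigma u .$$

This is the cited inequality applied to $\sup_{\|a\|_2=1}\langle a,Fg\rangle/(\beta\sigma)$, together with $\mathbb E\|Fg\|_2\le s\|F\|_{\rm F}$.

**Lemma 3** ([20, Theorem 1.1]). *Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/\lambda$. If the sum has mean $I$, then it is at least $I/2$ with probability at least $1-de^{-\lambda/8}$.*

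## 3. Main Results

We first describe the basic scheme. The sensors are divided into two halves. The first half use random $\pm1$ matrices. In the second half, each index $j$ has a unit column at exactly $D$ sensors and a zero column at the others. The decoder proceeds as follows.

1. **Initialization.** Set $\tilde x=0$ and $S=\emptyset$.
2. **Support detection.** Add to $S$ the index of an entry of largest magnitude in $\sum_i(\Phi^i)^T(y^i-\Phi^i\tilde x)$, summed over the first half.
3. **Signal estimation.** Let $\tilde x$ minimize $\sum_i\|y^i-\Phi^iz\|_2^2$, summed over the first half, among all $z$ supported in $S$. Perform Steps 2–3 a total of $24K$ times.
4. **Correction.** Summing over the second half, output
$$\hat x=\tilde x+\frac1D\sum_i(\Phi^i)^T(y^i-\Phi^i\tilde x).\tag{2}$$

Steps 2 and 3 are steps (b) and (d) of [3]. They leave an $\ell_1$ error of order $\epsilon K/\sqrt M$. The second half has coherence about $1/\sqrt{ML}$, so Step 4 converts this to an entrywise error of about $\epsilon K/(M\sqrt L)$. The zero columns limit the new error that the deviations introduce in Step 4.

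Our results are the following three theorems, proved in Section 5.

**Theorem 1 (converse).** *If $K/(2M)\le L\le N/(8M)$, then for every $2\le q\le\infty$,*
$$E_q\gtrsim1+\frac{(K/M)^{1/q}}{\log(8L)}+\frac{K}{\gamma M\sqrt L}.$$

**Theorem 2 (achievability).** *Let $L\ge C(K/M)\log N$. For each statement below, there are a design and a polynomial-time decoder that satisfy it for all jointly $K$-sparse ensembles of spread at most $\epsilon$.*

*(i) The entrywise error satisfies*
$$\|\hat x-x^*\|_\infty\le\epsilon\Big(1+\frac{CK\sqrt{\log N}}{M\sqrt L}\Big).$$
*If $M,L\ge N^\alpha$ for some $\alpha>0$, then $C\sqrt{\log N}$ can be replaced by $C_\alpha$.*

*(ii) For a given integer $1\le t\le K/(4M)$, fewer than $t$ indices $j$ violate*
$$|\hat x[j]-x^*[j]|\le\epsilon\Big(1+\frac{CK\log N}{M\sqrt{tL}}\Big).$$

*(iii) If $L\ge C(K/M)\log^2N$ and the decoder knows $\epsilon$, then simultaneously for all $2\le q\le\infty$,*
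$$\|\hat x-x^*\|_q\lesssim\epsilon\Big((K/M)^{1/q}+\frac{K\log^2N}{M\sqrt L}\Big).$$

**Theorem 3 (support detection).** *For $0\le\epsilon\le1/4$ and every integer $1\le t\le K/(4M)$,*
$$\min\Big\{\frac NM,\ \frac KM+\frac{\epsilon^2K^2}{\gamma^2tM^2}\Big\}\lesssim L_t(\epsilon)\lesssim\min\Big\{\frac NM,\ \frac{K\log N}M+\frac{\epsilon^2K^2\log^2N}{tM^2}\Big\}.$$

First, Theorems 1 and 2(iii) give the law stated in the abstract. Up to logarithmic factors, additional sensors reduce the $\ell_q$ error until $L\approx(K/M)^{2-2/q}$, and not afterwards. Thus they do not help in the Euclidean norm, but they reduce the entrywise error from $\epsilon\sqrt{K/M}$ to $\epsilon$.

Second, the logarithms disappear in the polynomial regime.

**Corollary 1.** *Suppose $M\ge N^\alpha$ and $K/M\ge N^\alpha$. Then*
$$E_\infty\asymp_\alpha1+\frac K{M\sqrt L}\qquad\text{for }\ C\frac KM\log N\le L\le\frac N{8M},$$
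$$L_1(\epsilon)\asymp_\alpha\min\Big\{\frac NM,\frac{\epsilon^2K^2}{M^2}\Big\}\qquad\text{for }\ \sqrt{\frac{M\log N}K}\le\epsilon\le\frac14 .$$

*Proof.* Here $\gamma\lesssim_\alpha1$, so Theorems 1 and 3 give the lower bounds. For the upper bounds, use the second part of Theorem 2(i) and threshold $|\hat x[j]|$ at $1/2$. The bound $N/M$ is contained in Theorem 3. ∎

Outside this regime we do not determine the logarithmic factors.

Third, the Gaussian design used in [3, 4] cannot attain these rates. Let $P_i$ be the orthogonal projector in $\mathbb R^K$ onto the row space of $\Phi^i_{[K]}$, where $[K]=\{1,\dots,K\}$. For Gaussian matrices and a fixed unit vector $w\in\mathbb R^K$, the variable $\|P_iw\|_2^2$ has the $\mathrm{Beta}(M/2,(K-M)/2)$ distribution. Take $d^i=P_iw$. The standard tail bound shows that, with probability at least $0.99$, $w$ is $\eta$-hidden with $\eta\lesssim\sqrt{(M+\log L)/K}$. Taking $w=e_1$ in (7) below, every decoder then has worst-case entrywise error $\gtrsim\epsilon\sqrt{K/(M+\log L)}$.

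Finally, the gain requires a bound on the largest distance. The parameters of [3] involve the average distance, and that quantity alone permits no gain from $L$. Indeed, for any design, $\operatorname{tr}P_i\le M$, so some $j\le K$ satisfies $\frac1L\sum_i\|P_ie_j\|_2^2\le M/K$. The ensemble
$$x^i=e_j-P_ie_j\tag{3}$$
has zero measurements and $x^*[j]\ge3/4$. Its average distance from $x^*$ is at most $\sqrt{M/K}$.

## 4. Examples

We illustrate the theorems with $N=K^2$ and $M\asymp K^{1/4}$. The values below follow from Theorem 3 and Corollary 1; no simulations are involved.

| Type | Spread $\epsilon$ | Sensors for exact support detection |
|---|---|---|
| I | $0$ | $K^{3/4}$, up to logarithms |
| II | $K^{-3/8}$ | $K^{3/4}$, up to logarithms |
| III | $K^{-1/4}$ | $\Theta(K)$ |
| IV | $1/4$ | $\Theta(K^{3/2})$ |

Type II lies at the threshold $\epsilon\approx\sqrt{M/K}$. Up to this spread, a total of about $K$ measurements suffices, just as for identical signals. Beyond it, the total grows like $\epsilon^2K^2/M$. For Type III, allowing $K^{1/4}$ mistakes brings the number of sensors back to $K^{3/4}$, up to logarithms. In all four types the signals have the same signs, so sign agreement does not remove the quadratic cost.

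## 5. Appendix

### Proof of Theorem 1

We need three lemmas. For an $M\times n$ matrix $\Phi$ and a set $T\subseteq[n]$, define
$$\tau(l|T)=\min\{\|z\|_2^2:\ \operatorname{supp}z\subseteq T,\ \Phi z=\Phi_l\}\in[0,\infty].$$
This is nonincreasing in $T$. For $l\in T$, it is the $l$th diagonal entry of the projector onto the row space of $\Phi_T$. For $l\notin T$, optimizing the coefficient $z[l]$ gives the second identity below, with $\infty/\infty=1$:
$$\sum_{l\in T}\tau(l|T)=\operatorname{rank}\Phi_T\le M,\qquad\tau(l|T\cup\{l\})=\frac{\tau(l|T)}{1+\tau(l|T)}.\tag{4}$$

**Lemma 4.** *Let $n>2M$.*

*(a) Some $T$ with $|T|\le2M$ satisfies $\tau(l|T)\le1$ for all $l$.*

*(b) Let $S$ be a uniformly random subset of size $2k\le n$. With probability at least $1-e^{-u}$,*
$$\sum_l\min\{1,\tau(l|S)\}\le9(M+u)n/k .$$

*Proof.* (a) We may assume that $\Phi$ has full row rank $r\ge1$. Choose $T$ of size $2r$ to maximize $\det(\Phi_T\Phi_T^T)$. Fix $l\notin T$ and put $U=T\cup\{l\}$. Deleting $j$ from $U$ multiplies $\det(\Phi_U\Phi_U^T)$ by $1-\tau(j|U)$. Hence $\tau(l|U)$ is the smallest of $2r+1$ numbers with sum $r$. It is therefore below $1/2$, and (4) gives $\tau(l|T)<1$. The claim is immediate for $l\in T$.

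(b) Let $\pi$ be a random ordering of $[n]$, let $T_s=\{\pi_1,\dots,\pi_s\}$, and take $S=T_{2k}$. Put
$$X_s=\tau(\pi_s|T_s)\in[0,1],\qquad W=\sum_{s=k+1}^{2k}X_s,\qquad H=\sum_{l\notin S}\tau(l|S\cup\{l\}).$$

First reveal $\pi$ backwards. Given $\pi_{s+1},\dots,\pi_n$, the later variables $X_{s+1},X_{s+2},\dots$ are determined and $\pi_s$ is uniform in $T_s$. By (4), the conditional mean of $X_s$ is at most $M/k$ for $s>k$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^W\le e^{2M}$.

Next reveal $\pi$ forwards, and put $m_s=\mathbb E[X_s\mid\pi_1,\dots,\pi_{s-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac12\sum_{s=k+1}^{2k}m_s-W\Big)\le1 .$$
Monotonicity of $\tau$ gives $m_s\ge H/n$ for $s\le2k$. By Cauchy–Schwarz, $\mathbb Ee^{kH/(4n)}\le e^M$. Thus $H\le4(M+u)n/k$ with probability at least $1-e^{-u}$. By (4), the sum in the statement is at most $M+2H$. ∎

The next lemma uses a second sample to control the operator norm of these representations.

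**Lemma 5.** *Suppose $\tau(l|T)\le1$ for all $l\in U$. Let $S_1$ contain each index independently with probability $p$, and let $\lambda$ be a positive integer. With probability at least $1-Me^{-\lambda/8}$, there is an $n\times n$ matrix $B$, with zero columns outside $U$ and zero rows outside $T\cup S_1$, such that*
$$\Phi B_l=\Phi_l\ \text{ and }\ \|B_l\|_2^2\le2\tau(l|T)\ \text{ for }l\in U,\qquad\|B\|^2\le4\lambda/p .$$

*Proof.* Let $Z_l$ be the minimizer defining $\tau(l|T)$ for $l\in U$, and let $Z_l=0$ otherwise. These minimizers lie in the row space of $\Phi_T$, so $\operatorname{rank}Z\le M$. Let $\Pi$ be the coordinate projector onto $S_1$, and define
$$G=I+Z\Pi Z^T,\qquad X=G^{-1}Z,\qquad Y=\Pi Z^TX,\qquad B=X+Y .$$

Then $X+ZY=Z$, so the nonzero rows of $X$ lie in $T$. The nonzero rows of $Y$ lie in $S_1\cap U$, so $\Phi ZY=\Phi Y$. Hence $\Phi B=\Phi Z$, and $B$ has the required zero rows and columns. Moreover,
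$$B^TB\preceq2(X^TX+Y^TY)=2Z^TG^{-1}Z\preceq2Z^TZ,\tag{5}$$
which bounds the column norms.

For the operator norm, work on the range of $Z$. Write $\lambda I+Z\Pi Z^T$ as $\lambda$ copies of $I$ plus the independent terms $\Pi_{ll}Z_lZ_l^T$. Conjugate by $(\lambda I+pZZ^T)^{-1/2}$. Each term now has norm at most $1/\lambda$, and the sum has mean $I$. By Lemma 3, with the stated probability,
$$\lambda G\succeq\lambda I+Z\Pi Z^T\succeq\tfrac p2ZZ^T .$$
Thus $\|Z^TG^{-1}Z\|\le2\lambda/p$, and (5) completes the proof. ∎

**Lemma 6.** *Let $K\ge24$ and $K/(2M)\le L\le N/(8M)$. Put*
$$n=8ML,\qquad k=\lfloor K/12\rfloor,\qquad u=\log n,\qquad\eta=30(\sqrt M+u)\sqrt n/k .$$
*For every design there is a subspace $V$ of the first $n$ coordinates, with $\dim V\ge n/2$, that has the following property. For each unit vector $v\in V$, some $\eta$-hidden vector $w$ satisfies $w[j]=v[j]$ whenever $v[j]^2\ge1/k$.*

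*Proof.* Discard all but the first $n$ columns. Write $\tau^i$ for the function $\tau$ of $\Phi^i$, and put $\Lambda=9(M+u)n/k$.

*Step 1: representing the columns.* By Lemma 4(b) and a union bound, some $S_0$ of size $2k$ satisfies
$$\sum_l\min\{1,\tau^i(l|S_0)\}\le\Lambda\quad\text{for all }i .$$
Let $O_i=\{l:\tau^i(l|S_0)>1\}$, so that $|O_i|\le\Lambda$. Let $T_i$ be the set that Lemma 4(a) gives for $\Phi^i$.

Apply Lemma 5 with $p=k/n$, $\lambda=\lceil8u\rceil\le9u$ and one common random set $S_1$. For each sensor use the two pairs $(U,T)=(O_i^c,S_0)$ and $(U,T)=(O_i,T_i)$. The total failure probability is at most $2LMe^{-u}=1/4$, and $\mathbb P(|S_1|>4k)\le1/4$. Fix a successful $S_1$ with $|S_1|\le4k$. Call the two resulting matrices $B^i$ and $\tilde B^i$, respectively.

*Step 2: the subspace.* Call an index *frequent* if it lies in more than $4L\Lambda/n=\Lambda/(2M)$ of the sets $O_i$. At most $n/4$ indices are frequent. Let $V$ consist of the vectors that vanish at all frequent indices and satisfy
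$$\Phi^iv_{O_i}=\Phi^iv_{O_i^c}=0\quad\text{for all }i .$$
Its codimension is at most $n/4+2ML=n/2$.

Fix a unit vector $v\in V$. Then $\sum_i\|v_{O_i}\|_2^2\le\Lambda/(2M)$. Call sensor $i$ *bad* if $\|v_{O_i}\|_2^2>\Lambda/k$, and *good* otherwise. There are at most $k/(2M)$ bad sensors.

*Step 3: sparsifying $v$.* Let $p_l=\min\{1,\,k(v[l]^2+1/n)\}$. Independently for each $l$, set $w[l]=v[l]/p_l$ with probability $p_l$, and $w[l]=0$ otherwise. Entries with $v[l]^2\ge1/k$ are preserved. Since $\sum_lp_l\le2k$, we have $|\operatorname{supp}w|\le4k$ with probability at least $1/2$.

The vector $g=w-v$ has independent centered entries, and $g[l]=0$ if $p_l=1$. If $p_l<1$, then $p_l\ge kv[l]^2$ and $p_l\ge2k|v[l]|/\sqrt n$. Therefore
$$\mathbb Eg[l]^2\le1/k,\qquad|g[l]|\le\sqrt n/(2k).\tag{6}$$

*Step 4: the deviations.* Let $\Pi_i$ be the coordinate projector onto $O_i$. Define
$$F^i=B^i+\Pi_i,\qquad d^i=v_{O_i}+F^ig\qquad\text{for good }i,$$
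$$F^i=B^i+\tilde B^i,\qquad d^i=F^ig\qquad\text{for bad }i .$$
For a good sensor, $d^i=w_{O_i}+B^ig$. Since $\Phi^iv_{O_i^c}=0$, this gives $\Phi^id^i=\Phi^iw_{O_i}+\Phi^ig_{O_i^c}=\Phi^iw$. For a bad sensor, $\Phi^id^i=\Phi^ig=\Phi^iw$.

The vector $w$ and all the $d^i$ are supported in
$$\operatorname{supp}w\ \cup\ S_0\ \cup\ S_1\ \cup\bigcup_{i\text{ bad}}T_i .$$
When $|\operatorname{supp}w|\le4k$, this set has at most $4k+2k+4k+k\le K$ elements.

In both cases, the two summands of $F^i$ have disjoint sets of nonzero columns. Hence the columns of $F^i$ have norm at most $\sqrt2$, and
$$\|F^i\|_{\rm F}^2\le2\Lambda,\qquad\|F^i\|^2\le72un/k .$$
By Lemma 2 and (6), with probability at least $1-Le^{-u}\ge7/8$, every $i$ satisfies
$$\|d^i\|_2\le(1+2\sqrt2)\sqrt{\Lambda/k}+(12+2\sqrt2)\,u\sqrt n/k\le\eta .$$
Here we used $\sqrt{\Lambda/k}=3\sqrt{(M+u)n}/k$. This event and the event $|\operatorname{supp}w|\le4k$ have a common outcome. ∎

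**Completion of the proof of Theorem 1.** Fix a design and a decoder, and let $\mathcal E$ be their worst-case $\ell_q$ error at spread $1$. An ensemble with zero measurements cannot be distinguished from its negative. If its spread is at most $s$, then rescaling gives $\mathcal E\ge\|x^*\|_q/s$.

The ensemble (3) has spread at most $2$, so $\mathcal E\ge3/8$. An $\eta$-hidden vector $w$ gives $\mathcal E\ge(\|w\|_q-\eta)/(2\eta)$. Combining these two bounds,
$$\mathcal E\ge\frac{\|w\|_q}{5\eta}\quad\text{for every $\eta$-hidden }w.\tag{7}$$

For the second term of the theorem, let $w\in\mathbb R^K$ have independent entries equal to $\pm1$ with probability $1/(2M)$ each, and zero otherwise. By Lemma 2, with probability at least $7/8$ we have $\|P_iw\|_2\le6\log(8L)$ for all $i$. With probability at least $1/2$, the vector $w$ has at least $\lfloor K/M\rfloor$ nonzero entries. Taking $d^i=P_iw$ in (7) gives $\mathcal E\gtrsim(K/M)^{1/q}/\log(8L)$.

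The third term is bounded by a constant if $K<24$ or $ML>K^2$. Otherwise Lemma 6 applies with $u\lesssim\log K$, so that
$$\eta\lesssim\gamma M\sqrt L/K.\tag{8}$$
The projector $P$ onto $V$ has a diagonal entry $P_{jj}\ge1/2$. The unit vector $v=Pe_j/\|Pe_j\|_2$ satisfies $v[j]^2\ge1/2\ge1/k$. Lemma 6 therefore gives an $\eta$-hidden $w$ with $\|w\|_q\ge1/\sqrt2$. Now (7) and (8) give the third term. ∎

### Proof of Theorem 2

We use the standard bound $\mathbb Ee^{\xi^2/4}\le\sqrt2$, valid for any linear combination $\xi$ of independent random signs with variance one.

*The first half.* Let $L_0=\lceil L/2\rceil$. Let $A$ be the stack of the first $L_0$ matrices, divided by $\sqrt{ML_0}$. It has unit columns, and $\delta_{26K}(A)\le1/7$ with probability at least $0.9$ [18, Theorem 9.2].

Fix a set $\Omega$ of size $K$. Using $1/4$-nets of the two unit spheres, $\|\Phi^i_\Omega\|$ is at most twice the maximum of at most $9^{M+K}$ variables of the form $\xi$. Hence
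$$\mathbb E\exp(\|\Phi^i_\Omega\|^2/16)\le\sqrt2\cdot9^{M+K}\le e^{4K}.$$
So $\sum_{i\le L_0}\|\Phi^i_\Omega\|^2\le80KL_0$, except with probability $e^{-KL_0}$. Since $L_0\ge2\log N$, we can take a union bound over all $\Omega$. Fix matrices that satisfy this bound for all $\Omega$ and have $\delta_{26K}(A)\le1/7$.

The normalized stacked data equal $Ax^*+e$, where
$$\|e\|_2^2=\frac1{ML_0}\sum_{i\le L_0}\|\Phi^i(x^i-x^*)\|_2^2\le80\epsilon^2K/M .$$
Steps 1–3 are orthogonal matching pursuit on these data. The error $r=x^*-\tilde x$ is $25K$-sparse, so Lemma 1 gives
$$\|r\|_2\lesssim\epsilon\sqrt{K/M},\qquad\|r\|_1\lesssim\epsilon K/\sqrt M.\tag{9}$$

*The correction.* Consider a group of at most $L'$ sensors whose columns vanish outside a set $U$. Suppose each $j\in U$ has a unit column at exactly $D$ of them and a zero column at the rest. With sums over this group and maxima over distinct $j,l\in U$, define
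$$\mu=\max\Big|\frac1D\sum_i\langle\Phi^i_j,\Phi^i_l\rangle\Big|,\qquad\rho=\max\frac1D\sum_i\langle\Phi^i_j,\Phi^i_l\rangle^2 .$$
For $j\in U$, applying (2) to this group gives
$$\hat x[j]-x^*[j]=\sum_{l\ne j}\frac{r[l]}D\sum_i\langle\Phi^i_j,\Phi^i_l\rangle+\frac1D\sum_i\langle\Phi^i_j,\Phi^i(x^i-x^*)\rangle .$$
The last sum has at most $D$ nonzero terms, and its $i$th term has magnitude at most $\epsilon\|(\Phi^i_\Omega)^T\Phi^i_j\|_2$. By Cauchy–Schwarz,
$$|\hat x[j]-x^*[j]|\le\mu\|r_U\|_1+\epsilon\sqrt{1+\rho\,|\Omega\cap U|}.\tag{10}$$

We construct below groups that satisfy
$$\mu\lesssim\theta/\sqrt M,\qquad\rho\lesssim(\theta+\theta^2)/M\tag{11}$$
for a suitable $\theta$. Suppose also that $K'\ge M$, $|\Omega\cap U|\le K'$ and $\|r_U\|_1\lesssim\epsilon K'/\sqrt M$. Then (10) and the inequality $\sqrt{1+a+b}\le1+a+\sqrt b$ give
$$|\hat x[j]-x^*[j]|\le\epsilon(1+C\theta K'/M)\qquad(j\in U).\tag{12}$$

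*A random group with $\theta=\sqrt{(\log N)/L'}$.* Use $D$ rounds of $Q$ sensors. In each round, independently assign every index in $U$ to a uniformly random sensor, with a uniformly random column in $\{\pm1/\sqrt M\}^M$.

Fix $j\ne l$, and let $m$ be the number of rounds in which they share a sensor. By the Chernoff bound, $m\le2D/Q+3\log N$ except with probability $N^{-3}$. Given the assignments, their inner products at the shared sensors are $\xi_1/\sqrt M,\dots,\xi_m/\sqrt M$, where the $\xi_a$ are independent normalized sums of signs. Except with probability $3N^{-3}$,
$$\Big|\sum_a\xi_a\Big|\le\sqrt{6m\log N},\qquad\sum_a\xi_a^2\le2m+12\log N .$$
These bounds hold for all pairs with probability at least $1-2/N$.

If $\theta\le1$, take $Q=\lfloor1/\theta\rfloor$ and $D=\lfloor L'/Q\rfloor\asymp(\log N)/\theta$, so that $m\lesssim\log N$. If $\theta>1$, take $Q=1$ and $D=m=L'$. In both cases (11) follows.

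*An explicit group when $M,L\ge N^\alpha$.* Let $L'=\lfloor L/2\rfloor$. We may assume that $N$ is large in terms of $\alpha$, since otherwise the random group already has $\theta\lesssim_\alpha L^{-1/2}$. Choose primes $Q\in[\sqrt{L'}/2,\sqrt{L'}]$ and $Q'\in[\sqrt M/2,\sqrt M]$. Both are at least $N^{1/s}$, where $s=\lceil3/\alpha\rceil$.

Assign to the indices $j$ distinct polynomials $f_j$ over $\mathbb F_Q$ and distinct polynomials $f'_j$ over $\mathbb F_{Q'}$, all of degree less than $s$. Let $\psi_j\in\mathbb R^M$ be the normalized indicator of the graph of $f_j'$, padded with zeros. Then $|\langle\psi_j,\psi_l\rangle|\le s/Q'$ for $j\ne l$.

Give sensor $(a,b)\in\mathbb F_Q^2$ the $j$th column $\psi_j$ if $f_j(a)=b$, and zero otherwise. Then $D=Q$, and two indices share fewer than $s$ sensors. Hence
$$\mu\le\frac{s^2}{QQ'},\qquad\rho\le\frac{s^3}{QQ'^2}.$$
This is (11) with $\theta=s^3/\sqrt L$.

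**Part (i).** Apply (12) with $U=[N]$, $K'=K$ and $L'=\lfloor L/2\rfloor$, using the random or the explicit group.

**Part (ii).** By (i) we may assume $t\ge2$. Put $b=\lfloor t/2\rfloor$, and let $R$ be the least odd integer with $R\ge2\log_2N+2$. We claim that there are $R$ partitions of $[N]$, each into $b$ parts, with the following property. If at most $b/16$ parts of each partition are marked, in any way, then fewer than $t$ indices lie in a marked part in a majority of the partitions.

To see this, assign indices to parts independently and uniformly. For a fixed marking, an index lies in marked parts in a majority of the partitions with probability at most $2^R16^{-R/2}=2^{-R}$. A union bound over markings and sets of $t$ indices bounds the failure probability by
$$2^{bR}N^t2^{-Rt}\le(N2^{-R/2})^t<1 .$$

Fix such partitions. Give each part $U$ its own random group, with
$$L'=\big\lfloor\lfloor L/2\rfloor/(Rb)\big\rfloor\gtrsim L/(t\log N).$$
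The hypothesis on $L$ ensures $L'\ge1$. Each index receives $R$ corrected estimates, and the decoder outputs their median.

For a given ensemble, mark $U$ if $|\Omega\cap U|>32K/b$ or $\|r_U\|_1>32\|r\|_1/b$. At most $b/16$ parts of each partition are marked. By (9), every unmarked part satisfies (12) with $K'=32K/b\ge M$ and $\theta\lesssim\sqrt{t/L}\,\log N$. This is the required bound. It holds for the median at every index whose parts are mostly unmarked, which leaves fewer than $t$ exceptions.

**Part (iii).** Let $T$ be the largest power of two not exceeding $K/(4M)$. Divide the sensors evenly among the scales $t=1,2,4,\dots,T$, and apply (ii) at each scale. We obtain estimates $\hat x^{(t)}$ whose error exceeds
$$a_t=C\epsilon(1+\kappa/\sqrt t),\qquad\kappa=\frac{K\log^{3/2}N}{M\sqrt L},$$
at fewer than $t$ indices. We also keep one estimate $\tilde x$ that satisfies (9).

For each $j$, let $I_t$ be the closed interval with center $\hat x^{(t)}[j]$ and radius $a_t$. Take the last nonempty set in the sequence $I_1,\ I_1\cap I_2,\ I_1\cap I_2\cap I_4,\dots$. Let $\hat x[j]$ be its closest point to $\tilde x[j]$.

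First consider indices with $x^*[j]\notin I_t$ for some $t$, and let $t\ge2$ be the first such scale. Both $\hat x[j]$ and $x^*[j]$ lie in $I_{t/2}$, so the error is $\lesssim\epsilon(1+\kappa/\sqrt t)$. There are fewer than $t$ such indices at scale $t$, and fewer than $2T$ in total. Bound the constant parts in $\ell_q$ and the parts $\kappa/\sqrt t$ in $\ell_2$. These indices contribute $\lesssim\epsilon(T^{1/q}+\kappa\sqrt{\log N})$ to the $\ell_q$ error.

At every other index, $x^*[j]$ lies in all the intervals, so the error is at most $\min\{|r[j]|,2a_T\}$. By (9) and $T\asymp K/M$, these indices contribute at most
$$\|r\|_2^{2/q}(2a_T)^{1-2/q}\lesssim\epsilon(K/M)^{1/q}\big(1+\kappa\sqrt{M/K}\big)\le\epsilon\big((K/M)^{1/q}+\kappa\big).$$
Adding the two contributions proves (iii). ∎

### Proof of Theorem 3

*Upper bound.* With $\lceil N/M\rceil$ sensors, every coordinate can be read directly by some sensor. This identifies $\Omega$, because $|x^i[j]|\ge3/4$ on $\Omega$.

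Alternatively, let $L$ be a sufficiently large multiple of $(K/M)\log N+\epsilon^2K^2\log^2N/(tM^2)$. The error bound in Theorem 2(ii) is then below $1/2$. The set $\{j:|\hat x[j]|\ge1/2\}$ differs from $\Omega$ in fewer than $t$ indices.

*Lower bound.* Fix a design and a decoder that always make fewer than $t$ mistakes. We first show:

$(*)$ No $(\epsilon/2)$-hidden vector has $2t$ entries of magnitude at least $2$.

Suppose $w$ is such a vector, with deviations $d^i$ and common support set $S$. Put $h^i=w-d^i\in\ker\Phi^i$. Divide the $2t$ indices into sets $J_1,J_2$ of size $t$. Let $z$ be a large multiple of the indicator of $S\setminus(J_1\cup J_2)$, and consider
$$x^i=z+h^i_{S\setminus J_1},\qquad\bar x^i=z-h^i_{J_1}.$$
These ensembles have the same measurements, since $x^i-\bar x^i=h^i$. Both have spread at most $\epsilon$. Their joint supports are $S\setminus J_1$ and $S\setminus J_2$, and their means have magnitude at least $1$ on these sets. The supports differ in $2t$ indices, so the decoder makes at least $t$ mistakes on one of the ensembles. This proves $(*)$.

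If $ML\le K/2$, the common kernel of the matrices $\Phi^i_{[K]}$ has dimension at least $K/2\ge2t$. It then contains a vector with at least $2t$ nonzero entries. Every multiple of this vector is $0$-hidden, contradicting $(*)$. Hence $L>K/(2M)$.

This already proves the theorem if $t>K/1000$. The theorem is also immediate if $8ML>N$ or $ML>K^2$. In the remaining case, Lemma 6 and (8) apply, and $64t\le k$.

Let $P$ be the projector onto $V$. Its trace is at least $n/2$, so at least $n/3\ge4t$ of its diagonal entries are at least $1/4$. Let $\xi$ have independent random signs at $4t$ of these indices and zeros elsewhere. At each such index $j$, flipping $\xi[j]$ changes $(P\xi)[j]$ by at least $1/2$. So $|(P\xi)[j]|\ge1/4$ with probability at least $1/2$.

Thus, for some choice of signs, $P\xi$ has $2t$ entries of magnitude at least $1/4$. Since $\|P\xi\|_2\le2\sqrt t$, the unit vector $v=P\xi/\|P\xi\|_2\in V$ has $2t$ entries of magnitude at least $1/(8\sqrt t)\ge1/\sqrt k$. Lemma 6 gives an $\eta$-hidden vector $w$ that preserves these entries.

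Applying $(*)$ to $16\sqrt t\,w$ yields $16\sqrt t\,\eta>\epsilon/2$. By (8),
$$L\gtrsim\frac{\epsilon^2K^2}{\gamma^2tM^2}.$$
Together with $L>K/(2M)$, this completes the proof. ∎
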